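# Logarithmic Flat Zones and Polylogarithmic Iteration Bounds for Edge-Preserving Restoration of Noisy Piecewise Smooth Images

Claude

*Autonomous unpublished manuscript*

**Abstract.** Edge-preserving regularization creates flat zones in the restored image, and large flat zones make the restoration problem ill-conditioned. In this paper we show that Gaussian white noise of any fixed strength, however small, keeps these zones small. We consider a periodic $n\times n$ image with sparse edges of arbitrary contrast, anisotropic total variation or a sufficiently sharp smoothing of it, and a blurring matrix equal or sufficiently close to the identity. We prove that the sizes of the nearly flat zones have exponential tails, so that with high probability the largest has $O(\log n)$ pixels. Near the minimizer, the half-quadratic and Newton matrices then have a block-diagonal preconditioner of expected linear cost, with eigenvalue bounds independent of $n$ and of the smoothing parameter. For total variation, the split Bregman and dual projected gradient methods converge globally with factor $1-c/\log^2 n$ with high probability, and this order is sharp for the latter. Without blur, the exact total variation minimizer can be computed in expected $O(n^2)$ operations. The constants depend on the noise level, the regularization parameter and the scale at which the edges are sparse. The proof starts from the known decay of correlations in the planar random field Ising model and carries it across the edges of the image.

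**AMS subject classifications:** 65F08, 65F10, 65K10, 60K35, 94A08

**Key words:** Edge-preserving, image restoration, half-quadratic regularization, total variation, preconditioner, split Bregman method, random field Ising model.

## 1. Introduction

Let $f$ be an image on the periodic $n\times n$ grid, and put $N=n^2$. We observe $b=Af+\sigma\xi$, where $A$ is a blurring matrix, $\sigma>0$, and $\xi$ has independent standard Gaussian entries. The restored image $\hat x$ minimizes

$$
J(x)=\tfrac12\|Ax-b\|^2+\beta\sum_e\phi(g_e^Tx),\qquad \beta>0. \tag{1.1}
$$

The sum runs over the *links* $e=(v,u)$ between horizontally or vertically adjacent pixels, and $g_e^Tx=x_v-x_u$. The matrix $G$ with rows $g_e^T$ satisfies $\|G\|^2\le8$.

The potential $\phi$ is convex, even and 1-Lipschitz. The main examples are $\phi(t)=|t|$, which gives anisotropic total variation (TV), and its smoothings

$$
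|t|-\alpha\log(1+|t|/\alpha),\qquad \sqrt{\alpha+t^2}-\sqrt\alpha,\qquad \alpha^{-1}\log\cosh(\alpha t),\qquad \text{Huber's function}. \tag{1.2}
$$

We measure the amount of smoothing by

$$
\omega(\phi)=\sup\{|t|-st:\ t\in\mathbb R,\ s\in\partial\phi(t)\}.
$$

It vanishes for TV and is at most $1/\phi''(0)$ for the functions (1.2).

Both the multiplicative half-quadratic iteration [8, 15] and the Newton method lead to matrices

$$
H=A^TA+\beta G^T\operatorname{diag}(d_e)\,G. \tag{1.3}
$$

The weights are $\phi'(t_e)/t_e$ and $\phi''(t_e)$, respectively, where $t_e=g_e^Tx$. Bai, Huang, Ng and Yang [2] proposed constraint preconditioners built from the constant-coefficient matrix $A^TA+\beta\tau G^TG$. Their eigenvalue bounds involve the extreme weights, which blow up on the flat zones of the image as $\omega(\phi)\to0$.

Flat zones are typical of TV [14], and they also slow down splitting methods. The standard global rates are sublinear [3], while linear rates depend on the unknown solution [11] or on error-bound constants [13]. Even for a constant image without noise, the dual projected gradient method has convergence factor $1-O(n^{-2})$. Direct methods for TV denoising use network flows [5, 10], for which almost-linear-time algorithms are now available [6]. Louchet and Moisan [12] observed that TV denoising behaves in practice like a local filter, although long-range interactions are possible. Its pointwise error and level sets were recently studied in [16], with a regularization parameter that grows with the image size.

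In this paper we keep $\beta$ and $\sigma$ fixed, with no restriction on their ratio, and show that the noise itself breaks up the flat zones. Let $\Lambda_r(v)$ be the square of radius $r$ centred at $v$. Distances between pixels are in the maximum norm, and we only use squares with $2r+3\le n$. Our assumptions are the following.

* **(H1)** Every square $\Lambda_L(v)$ contains at most $L^2/\log^7L$ links with $|g_e^Tf|>\delta$.
* **(H2)** $\|A-I\|_1\le\varepsilon_0$, $\|A-I\|_\infty\le\varepsilon_0$ and $\omega(\phi)\le\varepsilon_0$.

Here $\delta>0$ and a threshold $L_0$ depend only on $(\beta,\sigma)$. The scale $L\ge L_0$ is any fixed integer, $\varepsilon_0\in(0,1/2]$ depends on $(\beta,\sigma,L)$, and $n\ge20(2L+1)$.

Assumption (H1) holds, for a suitable $L$ and all large $n$, when $f$ samples a function that is uniformly continuous on each of finitely many regions bounded by finitely many Lipschitz graphs. Indeed, each square then contains only $O(L)$ exceptional links. The jumps may have any size. Assumption (H2) covers denoising and mild blur.

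Under these assumptions we prove that the nearly flat zones have exponential tails, and hence $O(\log n)$ pixels with high probability. This has three consequences.

* Near the minimizer, the matrices (1.3) admit a preconditioner of expected cost $O(N)$ with bounded condition number.
* For TV, $O(\log^2n)$ split Bregman steps gain a digit from any starting point. Each step is one solve with the constant-coefficient matrix of [2].
* For TV denoising, the exact minimizer can be computed in expected $O(N)$ operations.

To our knowledge, such bounds were not known for arbitrary ratios $\sigma/\beta$.

The level sets of a TV-denoised image are ground states of an Ising model [4]. For a constant image this is the random field Ising model, whose exponential decay of correlations was proved by Ding and Xia [7] and by Aizenman, Harel and Peled [1]. We use their theorem, and we borrow from [7] the idea of shifting the field. Their proofs rely on the symmetries of a constant mean and concern a single level. The new steps are a shift confined to a neighbourhood of the image edges, and a passage from one level to all levels that is stable under smoothing and mild blur.

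The paper is organized as follows. Section 2 bounds the flat zones. Section 3 derives the preconditioner and the iteration bounds. Section 4 shows that the logarithms are necessary, and Section 5 contains concluding remarks.

## 2. The flat zones

In this section we write $y=f+\sigma\xi$. We use (H1) only with its bound multiplied by 5; this slack is needed in Corollary 3.1. For a vector $p$ indexed by links we write $p_{vu}=-p_{uv}$, so that $(G^Tp)_v=\sum_{u\sim v}p_{vu}$.

For a square $\Lambda$, let $S^\phi_\Lambda(z)$ minimize $\frac12\|x-z\|^2+\beta\sum_{e\subset\Lambda}\phi(g_e^Tx)$. It is characterized by

$$
x_v+\beta\sum_{u\sim v,\ u\in\Lambda}p_{vu}=z_v,\qquad p_{vu}\in\partial\phi(x_v-x_u). \tag{2.1}
$$

For TV we write $S_\Lambda$. Let $\nu_v$ be the number of neighbours of $v$ outside $\Lambda$. A *local solution in $\Lambda$ with data $z$* is a vector $S_\Lambda^\phi(z+\beta\theta)$ with $|\theta_v|\le\nu_v$ for all $v$. By (2.1), its restriction to a smaller square is a local solution there. Define

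$$
x_\Lambda^\pm=S_\Lambda(y\pm\beta\nu).
$$

Then $|x^\pm_\Lambda(v)-y_v|\le4\beta$. The following lemma shows that these two vectors enclose every local solution.

**Lemma 2.1.** *The map $S_\Lambda$ preserves order and commutes with the addition of constants. If $x$ is a local solution in $\Lambda$ with data $z$, and $|z-y|\le\eta$ on $\Lambda$, then*

$$
x_\Lambda^--\eta'\le x\le x_\Lambda^++\eta',\qquad \eta'=\eta+\sqrt{2\beta|\Lambda|\,\omega(\phi)}.
$$

*Proof.* Commutation with constants is clear. Let $z\le z'$ have solutions $(x,p)$ and $(x',p')$, and put $U=\{x>x'\}$. On each link from $v\in U$ to $u\in\Lambda\setminus U$ we have $p_{vu}\ge p'_{vu}$. Summing the difference of the equations (2.1) over $U$ gives $\sum_U(x_v-x_v')\le0$, so $U$ is empty.

Now let $x=S_\Lambda^\phi(z+\beta\theta)$ and $x'=S_\Lambda(z+\beta\theta)$. The first part gives $x^-_\Lambda-\eta\le x'\le x_\Lambda^++\eta$. With $t=Gx$ and $t'=Gx'$, equation (2.1) yields

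$$
\|x-x'\|^2=\beta\sum_{e\subset\Lambda}\big[(p_e'-p_e)t_e+(p_e-p_e')t_e'\big]\le2\beta|\Lambda|\,\omega(\phi),
$$

because the first term in the bracket is at most $\omega(\phi)$ and the second is nonpositive. □

For a level $t$, define the *disagreement set*

$$
\mathcal D_\Lambda=\mathcal D_\Lambda(t)=\{v\in\Lambda:\ x_\Lambda^-(v)\le t<x_\Lambda^+(v)\}.
$$

It depends only on $y|_\Lambda$. Lemma 2.1 gives $\mathcal D_\Lambda\cap\Lambda'\subset\mathcal D_{\Lambda'}$ whenever $\Lambda'\subset\Lambda$.

Let $\partial U$ denote the links joining $U$ to $\Lambda\setminus U$. Summing (2.1) over $U$ gives

$$
\beta|\partial U|-\sum_{v\in U}(y_v\pm\beta\nu_v-t)\ \ge\ -\sum_{v\in U}(x^\pm_\Lambda(v)-t).
$$

The set $U=\{x^\pm_\Lambda>t\}$ gives equality and minimizes the right side. It is therefore the set of plus spins in the almost surely unique ground state of

$$
-\beta\sum_{u\sim v}s_us_v-\sum_v(y_v-t)s_v,\qquad s_v\in\{-1,1\},
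$$

with all spins outside $\Lambda$ equal to $\pm1$. Thus $\mathcal D_\Lambda$ is the set on which the two ground states differ, and we may quote the following result.

**Theorem 2.1** ([1, Theorem 1.1] at zero temperature; [7] for $a=t$). *Let $f\equiv a$. There are $c_0,C_0>0$, depending only on $\beta/\sigma$, such that*

$$
\mathbb P\big(v\in\mathcal D_{\Lambda_\ell(v)}(t)\big)\le C_0e^{-c_0\ell}\qquad\text{for all } a,t,\ell.
$$

The next lemma is a version of the perturbation estimate in [7].

**Lemma 2.2.** *Let $\Delta\ge0$, and let $\mathcal C$ be the intersection of the sets $\mathcal D_\Lambda(t)$ for the data $y$ and $y+\Delta$. For every nonempty $U\subset\mathcal C$,*

$$
\sum_{v\in U}\Delta_v<2\beta\cdot\#\{\text{links from }U\text{ to }(\mathcal C\setminus U)\cup\Lambda^c\}.
$$

*Proof.* Let $x$ be $x^+_\Lambda$ for $y$, and let $x'$ be $x_\Lambda^-$ for $y+\Delta$. By monotonicity, $\mathcal C=\{x'\le t<x\}$. For $u\notin\Lambda$ put $p_{vu}=-1$ and $p'_{vu}=1$. Then (2.1) gives

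$$
\sum_{v\in U}(x_v-x'_v)+\sum_{v\in U}\Delta_v=\beta\sum_{v\in U,\ u\notin U,\ u\sim v}(p'_{vu}-p_{vu}).
$$

The first sum is positive, and each term on the right is at most 2. If $u\in\Lambda\setminus\mathcal C$, then either $x_u\le t<x_v$, so that $p_{vu}=1$, or $x'_v\le t<x_u'$, so that $p'_{vu}=-1$. In both cases the term is nonpositive. □

Taking $\Delta=0$ shows that every connected component of $\mathcal D_\Lambda$ reaches the boundary of $\Lambda$. We now extend Theorem 2.1 to slowly varying images.

**Lemma 2.3.** *There are $\delta,c_1,C_1>0$, depending only on $(\beta,\sigma)$, with the following property. If $|g_e^Tf|\le\delta$ for all links in $\Lambda_\rho(v)$, then for every $t$,*

$$
\mathbb P\big(v\in\mathcal D_{\Lambda_\rho(v)}(t)\big)\le C_1e^{-c_1\rho}.
$$

*Proof.* Suppose $\Lambda_\ell(u)\subset\Lambda_\rho(v)$. On $\Lambda_\ell(u)$, replacing $f$ by the constant $f_u$ changes the law of $y$ by at most $2\ell(2\ell+1)\delta/\sigma$ in total variation. By Theorem 2.1 we can fix first $\ell$ and then $\delta$ so that

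$$
\mathbb P\big(u\in\mathcal D_{\Lambda_\ell(u)}\big)\le\frac1{8e(2\ell+1)}.
$$

If $v\in\mathcal D_{\Lambda_\rho(v)}$, this set contains a path from $v$ to distance $\rho$. Put $u_0=v$, and let $u_{i+1}$ be the pixel that follows the last visit of the path to $\Lambda_{2\ell}(u_i)$. Continue up to the index $k=\lfloor(\rho-\ell)/(2\ell+1)\rfloor$.

The squares $\Lambda_\ell(u_i)$ are disjoint and lie in $\Lambda_\rho(v)$, and $u_i\in\mathcal D_{\Lambda_\ell(u_i)}$. There are at most $(8(2\ell+1))^k$ possible sequences. By independence, the probability is at most $e^{-k}$. □

From now on $\delta$ is the constant of Lemma 2.3, and a link is *rough* if $|g_e^Tf|>\delta$. Disagreement can still travel along the rough links. Their neighbourhood has small area, however, so a shift supported on it is cheap in the Gaussian measure and still large enough for Lemma 2.2.

**Lemma 2.4.** *There are $L_0$ and $C$, depending only on $(\beta,\sigma)$, such that (H1) with $L\ge L_0$ implies*

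$$
\mathbb E\big[x^+_{\Lambda_L(v)}(v)-x^-_{\Lambda_L(v)}(v)\big]\le CL^{-20}\qquad\text{for every }v.
$$

*Proof.* Take $v=0$ and fix $t$. Constants in this proof depend only on $(\beta,\sigma)$, and $L$ is large. Choose $\rho=O(\log L)$ with $C_1e^{-c_1\rho}\le L^{-43}$. Let $T$ be the set of pixels within distance $\rho$ of an endpoint of a rough link of $\Lambda_L$. By (H1),

$$
|T|\le CL^2/\log^5L.
$$

Put $\bar\jmath=\lceil40\log_2L\rceil$, $w=\lfloor L/(2\bar\jmath)\rfloor\ge\rho$ and $a_j=2jw$. For $1\le j\le\bar\jmath$, define the ring $R_j=\Lambda_{a_{j-1}+w}\setminus\Lambda_{a_{j-1}}$ and the events

$$
E_j=\{0\in\mathcal D_{\Lambda_{a_j}}\},\qquad F_j=\{\mathcal D_{\Lambda_{a_j}}\cap R_j\subset T\}.
$$

Define $E_0$ in the same way. Then $E_j\subset E_{j-1}$. For $u\in R_j\setminus T$, the square $\Lambda_\rho(u)$ lies in $\Lambda_{a_j}$ and has no rough link. Hence Lemma 2.3 gives $\mathbb P(F_j^c)\le9L^{-41}$.

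Let $T_j=T\cap R_j$, and define $h>0$ by $(1+h/(2\beta))^{w-1}=(2L+1)^2$. Then $h\le C\log^2L/L$. We claim that

$$
y\in E_j\cap F_j,\quad h'\ge h\quad\Longrightarrow\quad y+h'\mathbf 1_{T_j}\notin E_j. \tag{2.5}
$$

Suppose not, and apply Lemma 2.2 in $\Lambda_{a_j}$ with $\Delta=h'\mathbf 1_{T_j}$. Then $0\in\mathcal C$ and $\mathcal C\cap R_j\subset T_j$. Write $a=a_{j-1}$ and $n_k=|\mathcal C\cap(\Lambda_k\setminus\Lambda_a)|$. Each pixel outside $\Lambda_k$ has at most one neighbour in $\Lambda_k$. So the choice $U=\mathcal C\cap\Lambda_k$ gives

$$
h\,n_k<2\beta(n_{k+1}-n_k),\qquad a\le k<a+w.
$$

The case $k=a$ gives $n_{a+1}\ge1$. The other cases give $n_{a+w}\ge(1+h/(2\beta))^{w-1}=(2L+1)^2$, which is impossible. This proves (2.5).

If $T_j$ is empty, (2.5) says that $E_j\cap F_j$ is empty. Otherwise, condition on the component of $y$ orthogonal to $\mathbf 1_{T_j}$. This determines whether $E_{j-1}$ occurs. The mean of $y$ over $T_j$ remains Gaussian with standard deviation $\sigma|T_j|^{-1/2}$, and by (2.5) the event $E_j\cap F_j$ confines it to an interval of length $h$. Therefore

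$$
\mathbb P(E_j\cap F_j)\le\frac{h|T|^{1/2}}{\sigma\sqrt{2\pi}}\,\mathbb P(E_{j-1})\le\frac C{\sqrt{\log L}}\,\mathbb P(E_{j-1})\le\frac12\,\mathbb P(E_{j-1}).
$$

Iterating, we obtain

$$
\mathbb P(0\in\mathcal D_{\Lambda_L}(t))\le\mathbb P(E_{\bar\jmath})\le2^{-\bar\jmath}+18L^{-41}\le2L^{-40}.
$$

This probability is also at most $\mathbb P(|y_0-t|\le4\beta)$, and hence at most the geometric mean of the two bounds. Its integral over $t$ is the expectation in the lemma, which is therefore at most $CL^{-20}$. □

Call a link *$\gamma$-flat* if $|g_e^T\hat x|\le\gamma$. Let $K_v$ be the connected component of $v$ in the graph of $\gamma$-flat links, and put $\kappa=\max_v|K_v|$. Our main result is the following.

**Theorem 2.2.** *For every $\beta,\sigma>0$ there are $\delta>0$ and $L_0$, and for every $L\ge L_0$ there are $\varepsilon_0,\gamma,c,C>0$, such that the following holds. If $n\ge20(2L+1)$ and (H1), (H2) are satisfied, then*

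$$
\mathbb P(|K_v|\ge k)\le Ce^{-ck}\qquad\text{for all }v\text{ and }k.
$$

*In particular, $\kappa\le C\log n$ with probability at least $1-n^{-2}$.*

*Proof.* The optimality condition for (1.1) is $A^T(A\hat x-b)+\beta G^Tp=0$, with $p_e\in\partial\phi(g_e^T\hat x)$. We rewrite it as $\hat x+\beta G^Tp=z$, where

$$
z=y+\zeta+\beta\big(I-(A^TA)^{-1}\big)G^Tp,\qquad\zeta=\sigma(A^{-1}-I)\xi.
$$

Thus $\hat x$ is a local solution with data $z$ in every square. By (H2) we have $\|I-(A^TA)^{-1}\|_\infty\le6\varepsilon_0$ and $\|A^{-1}-I\|\le2\varepsilon_0$. In particular,

$$
|z_u-y_u|\le|\zeta_u|+24\beta\varepsilon_0.
$$

Put $m=2L+1$ and

$$
X_u=x^+_{\Lambda_L(u)}(u),\qquad W_u=X_u-x^-_{\Lambda_L(u)}(u).
$$

Cut the torus into a grid of rectangular blocks with sides between $m$ and $2m$. For a block $Q$, let $Q^*$ and $Q^{**}$ be its neighbourhoods of radii $m$ and $m+L$. Call $Q$ *good* if the following three conditions hold, and *bad* otherwise:

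1. $W_u\le L^{-6}$ for all $u\in Q^*$;
2. $|X_u-X_{u'}|>5L^{-6}$ whenever $u\in Q$ and $u'$ is at distance $m$ from $u$;
3. $|\zeta_u|\le L^{-6}/3$ for all $u\in Q^{**}$.

*Good blocks stop flat paths.* Choose $\varepsilon_0$ so that $24\beta\varepsilon_0$ and $m\sqrt{2\beta\varepsilon_0}$ are at most $L^{-6}/3$. If $Q$ is good, Lemma 2.1 gives $|\hat x_u-X_u|\le2L^{-6}$ on $Q^*$. Hence $|\hat x_u-\hat x_{u'}|>L^{-6}$ for the pairs in condition 2.

Set $\gamma=L^{-6}/(2m+1)^2$. A simple path from $u$, stopped on first reaching distance $m$, has fewer than $(2m+1)^2$ links. Consequently,

$$
\text{no path of }\gamma\text{-flat links joins a pixel of a good block to distance }m. \tag{2.6}
$$

*Bad blocks are rare.* By Lemma 2.4 and Markov's inequality, condition 1 fails with probability $O(L^{-12})$.

Adding a constant to $y$ adds the same constant to $X_u$. The mean of $y$ over $\Lambda_L(u)$ has standard deviation $\sigma/m$ and is independent of the orthogonal component. So $X_u$ has a density bounded by $m/(\sigma\sqrt{2\pi})$. The two variables in condition 2 depend on disjoint squares, and there are at most $32m^3$ pairs. Hence condition 2 fails with probability $O(L^{-2})$.

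Fix $\vartheta=(32e)^{-98}$. Enlarge $L_0$ so that the probability of failure of condition 1 or 2 is at most $\vartheta$. Call two blocks *separated* if their indices differ by at least 4 in some coordinate. Their sets $Q^{**}$ are then disjoint. So $j$ pairwise separated blocks all fail condition 1 or 2 with probability at most $\vartheta^j$.

If they all fail condition 3, there are pixels $u_i\in Q_i^{**}$ and signs with $\sum_i\pm\zeta_{u_i}>jL^{-6}/3$. Each such sum is a centred Gaussian variable of variance at most $4\sigma^2\varepsilon_0^2j$. This event therefore has probability at most

$$
\Big[50m^2\exp\big(-L^{-12}/(72\sigma^2\varepsilon_0^2)\big)\Big]^j\le\vartheta^j,
$$

after decreasing $\varepsilon_0$.

*Counting.* Among any $k$ bad blocks, at least $k/98$ are pairwise separated and fail in the same one of these two ways. At most $16^k$ connected sets of $k$ blocks contain a given block. Thus

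$$
\mathbb P(\text{a given block lies in a connected set of }k\text{ bad blocks})\le2\cdot32^k\vartheta^{k/98}=2e^{-k}. \tag{2.7}
$$

If $|K_v|>(2m-1)^2$, then by (2.6) every block meeting $K_v$ is bad. These blocks form a connected set with at least $|K_v|/(4m^2)$ members. The tail bound follows from (2.7), and the bound on $\kappa$ follows by a union bound. □

For denoising, the same argument shows that each restored pixel is determined exactly by nearby data.

**Theorem 2.3.** *In Theorem 2.2, let $A=I$ and $\phi(t)=|t|$. Then*

$$
\mathbb P\big(x^-_{\Lambda_r(v)}(v)=\hat x_v=x^+_{\Lambda_r(v)}(v)\big)\ge1-Ce^{-cr}.
$$

*Moreover, $\hat x$ can be computed exactly with an expected number $O(N)$ of arithmetic operations and comparisons.*

*Proof.* Put $\Lambda=\Lambda_r(v)$ and $x^\lambda=S_\Lambda(y+\lambda\beta\nu)$ for $-1\le\lambda\le1$. Let $Z^\lambda$ be the component of $v$ in the set $\{x^\lambda=x^\lambda_v\}$.

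The proof of (2.6) applies to $x^\lambda$ and to every good block with $Q^{**}\subset\Lambda$. So if some $Z^\lambda$ reaches the boundary of $\Lambda$, a connected set of bad blocks joins $v$ to distance $r-4m$. By (2.7), this has probability at most $Ce^{-cr}$.

Otherwise, summing (2.1) over $Z^\lambda$ gives

$$
|Z^\lambda|\,x_v^\lambda=\sum_{u\in Z^\lambda}y_u+\beta i,
$$

where $i$ is an integer with $|i|\le4|\Lambda|$. The continuous function $\lambda\mapsto x_v^\lambda$ thus takes finitely many values, and is constant. By Lemma 2.1, $\hat x_v$ lies between its end values.

To compute $\hat x_v$, evaluate $x^\pm_{\Lambda_r(v)}(v)$ for $r=1,2,4,\dots$ until they agree. If $2r+3>n$, solve the whole problem instead. Each problem can be solved exactly in a number of operations polynomial in its size [5, 10]. By the exponential tail, the expected work per pixel is bounded. □

## 3. Preconditioning and iteration bounds

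Throughout this section the assumptions of Theorem 2.2 hold. In particular, $\frac14I\preceq A^TA\preceq\frac94I$. Constants may depend on $\beta,\sigma,L$ and on the step parameter $\tau$, but not on $n$, $f$, $A$ or $\phi$.

For the potentials (1.2), both kinds of weights in (1.3) satisfy $0\le d_e\le1/|g_e^Tx|$. The following theorem therefore applies to both the half-quadratic and the Newton matrices.

**Theorem 3.1.** *Let $\|x-\hat x\|_\infty\le\gamma/4$, and let $H$ be given by (1.3) with $d_e\ge0$ and $d_e|g_e^Tx|\le1$. Put*

$$
M=I+\beta\sum_{e:\ |g_e^Tx|\le\gamma/2}d_eg_eg_e^T.
$$

*Then all eigenvalues of $M^{-1}H$ lie in $[\frac14,\ \frac94+16\beta/\gamma]$. The cost of factorizing $M$, and of each solve with it, is bounded uniformly in $x$ and $d$ by a random variable of expectation $O(N)$.*

*Proof.* The links omitted from $M$ have $d_e\le2/\gamma$, so their contribution to $H$ lies between $0$ and $(16\beta/\gamma)I$. This gives the eigenvalue bounds.

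The retained links are $\gamma$-flat for $\hat x$. Hence $M$ is block diagonal, with each block inside one component $K_v$. Dense Cholesky factorization of the blocks costs $O(\sum_v|K_v|^2)$, whose expectation is $O(N)$ by Theorem 2.2. □

If a potential in (1.2) has $\omega(\phi)>\varepsilon_0$, all its weights are below $1/\varepsilon_0$, and $M=I$ suffices. Near the minimizer, the number of preconditioned conjugate gradient steps per digit is thus bounded uniformly in $n$ and $\alpha$.

Theorem 3.1 also gives a constraint preconditioner for the augmented Newton matrix of [2], whenever the Schur complement of that matrix is a matrix $H$ as above. One chooses the $(1,1)$ block so that the Schur complement of the preconditioner is $M$. By [2, Theorem 2.2], the preconditioned eigenvalues are then 1 and those of $M^{-1}H$.

We now turn to global convergence for $\phi(t)=|t|$. Put

$$
B=\beta A^{-T}G^T,\qquad F(p)=\tfrac12\|b-Bp\|^2,\qquad x(p)=A^{-1}(b-Bp).
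$$

Then $\nabla F(p)=-\beta Gx(p)$ and $\|B\|^2\le32\beta^2$. The dual problem is to minimize $F$ over the box $\|p\|_\infty\le1$. Let $P^*$ be its solution set and $F^*$ its value. Every $p^*\in P^*$ satisfies $x(p^*)=\hat x$ and $p_e^*\,g_e^T\hat x=|g_e^T\hat x|$. Hence, for $p$ in the box,

$$
F(p)-F^*=\tfrac12\|B(p-p^*)\|^2+\beta\sum_e|g_e^T\hat x|\,|p_e-p_e^*|. \tag{3.1}
$$

The next lemma shows that $\kappa$ controls the conditioning of this problem.

**Lemma 3.1.** *For every $p$ in the box,*

$$
\operatorname{dist}(p,P^*)^2\le\kappa^2\Big(\frac9{4\beta^2}+\frac{10}{\beta\gamma}\Big)\big(F(p)-F^*\big).
$$

*Proof.* Let $p^*\in P^*$ be nearest to $p$, and regard $r=p-p^*$ as a flow. It has no directed cycle. Otherwise, adding a small circulation along that cycle to $p^*$ would preserve $F$, stay in the box, and decrease the distance to $p$.

Write $r=r^0+r^1$, where $r^0$ is the part on the $\gamma$-flat links. On a component $K$, the acyclic flow $r^0$ decomposes into simple paths of total value $\Phi=\frac12\sum_{v\in K}|(G^Tr^0)_v|$. Each link carries at most $\Phi$, and each path has fewer than $|K|$ links. Therefore

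$$
\sum_{e\subset K}(r_e^0)^2\le|K|\Phi^2\le\frac{\kappa^2}4\sum_{v\in K}(G^Tr^0)_v^2.
$$

Summing over the components gives

$$
\|r^0\|^2\le\frac{\kappa^2}2\big(\|G^Tr\|^2+8\|r^1\|^2\big).
$$

Finally, (3.1) and $|r_e|\le2$ give

$$
\|G^Tr\|^2\le\frac9{2\beta^2}\big(F(p)-F^*\big),\qquad\|r^1\|^2\le\frac2{\beta\gamma}\big(F(p)-F^*\big).
$$

Combining these inequalities proves the lemma. □

Let $\Pi$ be the projection onto the box. The dual projected gradient method [4] is

$$
p^{j+1}=\Pi\big(p^j+\tau Gx(p^j)\big),\qquad0<\tau\le1/(32\beta). \tag{3.2}
$$

The split Bregman method [9], with any $\tau>0$, can be written as

$$
q^j=\Pi(s^j),\qquad(A^TA+\beta\tau G^TG)x^j=A^Tb+\beta G^T(s^j-2q^j),\qquad s^{j+1}=q^j+\tau Gx^j. \tag{3.3}
$$

For a periodic convolution $A$, the linear system is solved by fast Fourier transforms. Put $S^*=P^*+\tau G\hat x$.

**Theorem 3.2.** *Let $\phi(t)=|t|$. For every starting point (in the box, for (a) and (b)), the following hold:*

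*(a) the iteration (3.2) satisfies $\operatorname{dist}(p^{j+1},P^*)\le(1-c/\kappa^2)\operatorname{dist}(p^j,P^*)$;*

*(b) any run of at least $C\kappa$ steps of its accelerated version [3] halves $\operatorname{dist}(p,P^*)$;*

*(c) the iteration (3.3) satisfies $\operatorname{dist}(s^{j+1},S^*)\le(1-c/\kappa^2)\operatorname{dist}(s^j,S^*)$.*

*In each case the error of the primal iterate is at most $C$ times the stated distance. Hence, with probability at least $1-n^{-2}$, reducing the distance by a factor $\epsilon\le1/2$ takes $O(\log^2n\,\log(1/\epsilon))$ steps in (a) and (c), and $O(\log n\,\log(1/\epsilon))$ steps in (b) with restarts.*

*Proof.* Parts (a) and (b) are the usual consequences of quadratic growth; see [13]. The step size $\tau/\beta$ is at most $\|B\|^{-2}$, so for each $p^*\in P^*$,

$$
\|p^{j+1}-p^*\|^2+\frac{2\tau}\beta\big(F(p^{j+1})-F^*\big)\le\|p^j-p^*\|^2.
$$

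The accelerated method satisfies [3]

$$
F(p^j)-F^*\le\frac{2\beta}{\tau(j+1)^2}\operatorname{dist}(p^0,P^*)^2.
$$

Lemma 3.1 now gives (a) and (b). Also $\|x(p)-\hat x\|\le2\|B\|\operatorname{dist}(p,P^*)$.

For (c), drop the index $j$, write $s^+=s^{j+1}$, and put

$$
d=(s-q)/\tau,\qquad p=q+\tau(Gx-d).
$$

Then $x=x(p)$ and $s^+-s=p-q$. Let $s^*=p^*+\tau G\hat x$ be the point of $S^*$ nearest to $s$. We have

$$
s-s^*=(q-p^*)+\tau(d-G\hat x),\qquad s^+-s^*=(q-p^*)+\tau G(x-\hat x),
$$

and $\beta G(x-\hat x)=-B^TB(p-p^*)$. Expanding the squares gives

$$
\Gamma:=\|s-s^*\|^2-\|s^+-s^*\|^2=\|p-q\|^2+\frac{2\tau}\beta\|B(p-p^*)\|^2+2\tau\langle q-p^*,d-G\hat x\rangle.
$$

Since $d$ is normal to the box at $q$, the last inner product is at least $\sum_e|g_e^T\hat x|\,|q_e-p_e^*|$. It follows from (3.1) that

$$
\|p-q\|^2+\|x-\hat x\|^2+F(q)-F^*\le C\Gamma.
$$

Finally, $\tau(d-G\hat x)=\tau G(x-\hat x)-(p-q)$. So Lemma 3.1 yields

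$$
\operatorname{dist}(s,S^*)\le\operatorname{dist}(q,P^*)+\|p-q\|+\tau\|G(x-\hat x)\|\le C\kappa\sqrt\Gamma.
$$

Together with $\operatorname{dist}(s^+,S^*)^2\le\operatorname{dist}(s,S^*)^2-\Gamma$, this proves (c). It also gives $\|x-\hat x\|\le C\operatorname{dist}(s,S^*)$. The last assertion follows from Theorem 2.2. □

At an individual pixel, the image size disappears from the bound.

**Corollary 3.1.** *Let $A=I$ and $\phi(t)=|t|$, and start (3.2) from $p^0=0$. For all $v$ and $j$,*

$$
\mathbb E\,|x(p^j)_v-\hat x_v|\le C\exp(-cj^{1/3}).
$$

*Proof.* The error is always at most $8\beta$, so we may assume that $j$ is large. The value $x(p^j)_v$ depends only on the data in $\Lambda_j(v)$.

If $n\ge2j+5$, replace the image by its restriction to $\Lambda_{j+1}(v)$, made periodic. This leaves $x(p^j)_v$ unchanged. By Theorem 2.3 and Lemma 2.1, it changes $\hat x_v$ with probability at most $Ce^{-cj}$. The new image satisfies (H1) with the bound $4L^2/\log^7L+4L+2\le5L^2/\log^7L$, which is all that Section 2 uses.

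We may therefore assume $n=O(j)$. Except with probability $Cj^2\exp(-cj^{1/3})$, we have $\kappa\le j^{1/3}$. Theorem 3.2(a) then bounds the error by $Cj\exp(-cj^{1/3})$. Decreasing $c$ absorbs the powers of $j$. □

## 4. Sharpness of the bounds

In this section $A=I$ and $\phi(t)=|t|$.

We first note that the noise is essential. If $f=0$ and $\sigma=0$, then $\kappa=N$. Start (3.2) from a small multiple of $Gu$, where $u_v=\cos(2\pi v_1/n)$. Each step multiplies the iterate, and its distance to $P^*$, by $1-4\tau\beta\sin^2(\pi/n)$. Hence order $n^2$ steps are needed per digit.

With noise, the following theorem shows that the orders in Theorem 2.2 and Theorem 3.2(a) cannot be improved for any bounded image.

**Theorem 4.1.** *Let $\|f\|_\infty\le f_0$. There is $c>0$, depending on $(\beta,\sigma,f_0)$, such that for all large $n$ the following holds with probability at least $1-e^{-\sqrt n}$. The image $\hat x$ has a flat zone that is a segment of $k=\lfloor c\log n\rfloor$ pixels, and for some $p^0\notin P^*$ the iteration (3.2) satisfies*

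$$
\operatorname{dist}(p^j,P^*)=\Big(1-4\tau\beta\sin^2\frac\pi{2k}\Big)^j\operatorname{dist}(p^0,P^*)\qquad\text{for all }j.
$$

*Proof.* Let $Z=\{v_1,\dots,v_k\}$ be a horizontal segment. Let $Z^+$ consist of its upper neighbours and its left neighbour, and $Z^-$ of its lower neighbours and its right neighbour. Put $z_1=b_{v_1}+\beta$, $z_k=b_{v_k}-\beta$, and $z_i=b_{v_i}$ otherwise. Consider the event

$$
11\beta<\pm b_u<12\beta\quad(u\in Z^\pm),\qquad|z_1+\dots+z_i|<\beta/4\quad(1\le i\le k).
$$

Reveal the $3k+2$ data values in order. Each must fall in an interval of length at least $\beta/2$ inside $[-12\beta,12\beta]$. So the event has probability at least $\theta^{3k+2}$, where $\theta=\theta(\beta,\sigma,f_0)>0$. For small $c$ this is at least $n^{-1/2}$. There are at least $n$ disjoint placements, so the event occurs somewhere with the stated probability.

On this event, $|\hat x-b|\le4\beta$ shows that $\hat x$ is strictly larger on $Z^+$, and strictly smaller on $Z^-$, than anywhere on $Z$. The optimality equations on $Z$ thus reduce to (2.1) on a path, with data $z$. Their solution is the mean $\bar z$, with

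$$
\beta p^*_{v_iv_{i+1}}=\sum_{l\le i}(z_l-\bar z)\in(-\beta/2,\beta/2).
$$

So $Z$ is a flat zone, and all members of $P^*$ agree on its internal links.

Let $G_Z$ be the difference matrix of this path. Let $r$ be a small eigenvector of $G_ZG_Z^T$ for the eigenvalue $\lambda=4\sin^2(\pi/(2k))$, extended by zero. Take $p^0=p^*+r$ with $p^*\in P^*$. The vector $x(p^0)-\hat x$ is small and supported on $Z$. Hence the links leaving $Z$ stay saturated, and the links not meeting $Z$ do not change. On the internal links the projection is inactive. By induction, $p^j=p^*+(1-\tau\beta\lambda)^jr$, which proves the theorem. □

## 5. Concluding remarks

For images with sparse edges and at most mild blur, we have shown that any fixed amount of Gaussian noise reduces the largest flat zone to $O(\log n)$ pixels with high probability. This gives a preconditioner of expected linear cost near the minimizer, polylogarithmic iteration bounds for the standard TV methods, and exact TV denoising in expected linear time.

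The results are asymptotic in $n$. The constants are not explicit, and they necessarily deteriorate as $\sigma/\beta\to0$. We have not been able to remove (H1), which enters only through Lemma 2.4. The proofs also do not cover strong blur, such as the averaging blur used in [2], or isotropic total variation, because the comparison principle of Lemma 2.1 is not available there.
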